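\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assup}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exm}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hs}{\mathcal H}
\newcommand{\C}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\arsinh}{arsinh}

\title[Exactly optimal methods with one correction term]{Exactly Optimal Methods with One Correction Term for Two Classes of Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
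\keywords{Equilibrium problems; monotone inclusions; inertial term; correction term; linear convergence rate; exact oracle complexity; Fibonacci polynomials}

\begin{document}

\begin{abstract}
We determine the exact worst-case complexity of deterministic explicit methods for two classes of equilibrium problems in an infinite-dimensional real Hilbert space. The first class consists of inclusions $0\in B(x)+F(x)$ in which $F$ is $L$-Lipschitz, $B$ is accessed through resolvents, and the sum, but not necessarily each term, is maximal and $\mu$-strongly monotone. From initial distance $R$, the best residual that can be guaranteed with $N$ evaluations of $F$ is exactly $2\mu R/(E_N-1)$. Here $E_N=\phi_{N+1}+\sqrt{\phi_N\phi_{N+2}}$, and $\phi_j$ is the $j$th Fibonacci polynomial at $\mu/L$. For $\mu=0$ the value is $4LR/(N+1)$ if $N$ is odd and $4LR/\sqrt{N(N+2)}$ if $N$ is even. The second class consists of bifunctions that are convex in the second variable, satisfy a Lipschitz-type condition in product form, and are strongly pseudomonotone at the solution, with the feasible set accessed through proximal steps. If $\mu\le L/2$, the best distance that can be guaranteed with $N+1$ evaluations is exactly $R/E_N$. In both classes, methods with a single correction term give these values (as an infimum when $\mu=0$), so further correction terms cannot improve the worst case. The upper bounds also cover monotone variational inequalities, but the lower bounds are not claimed for that smaller class.
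\end{abstract}

\maketitle

\section{Introduction}

Let $\Hs$ be a real Hilbert space and $\C\subset\Hs$ a nonempty closed convex set. Let $f:\Hs\times\Hs\to\mathbb R$ satisfy $f(x,x)=0$, with every $f(x,\cdot)$ convex and lower semicontinuous. The equilibrium problem (EP) is to
\begin{equation}\label{EP}
\text{find } x^*\in\C \text{ such that } f(x^*,z)\ge0\quad\forall z\in\C .
\end{equation}
It contains variational inequalities, saddle point problems and Nash games \cite{BO}. When $f(x,z)=g(x,z)+\ip{F(x)}{z-x}$, it takes the split form
\begin{equation}\label{SP}
0\in B(x^*)+F(x^*),
\end{equation}
where $B(x)$ is the subdifferential at $x$ of $g(x,\cdot)$ restricted to $\C$. Explicit methods, such as the extragradient method of Quoc \emph{et al.} \cite{QMN}, freeze the first argument of $f$, or the argument of $F$, and solve the simpler problem that remains.

For the implicit proximal point method, the limits of acceleration are known. Kim \cite{Kim} added an inertial term and a correction term and obtained the residual bound $R/(\lambda N)$ after $N$ resolvent steps of size $\lambda$, where $R$ bounds the initial distance to a solution. Park and Ryu \cite{PR} extended this bound to
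\[
\frac{2\mu R}{(1+2\lambda\mu)^N-1}
\]
for $\mu$-strongly monotone operators, and proved that no deterministic method does better; see also \cite{JSY}. Maing\'e \cite{Mai} studied extrapolations of the form
\begin{equation}\label{one}
w_n=x_n+\alpha_n(x_n-x_{n-1})+\delta_n(w_{n-1}-x_n).
\end{equation}
Recently, Nwakpa \emph{et al.} \cite{NIO} combined a subgradient extragradient method for \eqref{EP} with two correction terms,
\begin{equation}\label{two}
w_n=x_n+\alpha(x_n-x_{n-1})+\delta(1+\alpha)(w_{n-1}-x_n)-\alpha\delta(w_{n-2}-x_{n-1}).
\end{equation}
They proved weak convergence for pseudomonotone $f$, and linear convergence for strongly pseudomonotone $f$ when $\alpha=0$. They also reported numerical gains from using several correction terms. This raises two questions. How fast can an explicit method be if it may use any number of such terms, with adaptive coefficients? How many terms suffice to reach that speed?

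The order of the answer to the first question is known. For $B=0$, anchored extragradient methods have residual $O(LR/N)$, and this order is optimal \cite{YR1}. Lee and Kim \cite{LK} obtained the bound $2LR/k$ with $2k-1$ evaluations, and Yoon and Ryu \cite{YR2} treated the strongly monotone case. Extensions to \eqref{SP}, with the monotonicity assumption placed on $B+F$, appear in \cite{COZ,CZ,TD}. Under strong monotonicity at the solution only, Kotsalis \emph{et al.} \cite{KLL} obtained the factor $L/(L+\mu)$ per evaluation for the squared distance. Sharp asymptotic rates are known for unconstrained affine problems \cite{SA}, and sharp stepsizes for particular schemes are studied in \cite{She}. We know of no earlier exact counterpart of the theorem of Park and Ryu for an explicit part that is merely Lipschitz.

To state our results, put $q=\mu/L$, $\phi_0=0$, $\phi_1=1$, $\phi_{j+1}=q\phi_j+\phi_{j-1}$, and
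\[
E_N=\phi_{N+1}+\sqrt{\phi_N\phi_{N+2}},\qquad
\varrho=\frac q2+\sqrt{1+\frac{q^2}4},\qquad
\gamma_N=\begin{cases}N+1,&N\text{ odd},\\ \sqrt{N(N+2)},&N\text{ even}.\end{cases}
\]
Optimality below refers to deterministic methods in infinite dimension, in the sense of Definition \ref{method}. The contributions are the following.
\begin{itemize}
\item For \eqref{SP} with $F$ $L$-Lipschitz and $B+F$ maximal and $\mu$-strongly monotone, the optimal residual after $N$ evaluations is $2\mu R/(E_N-1)$ if $\mu>0$, and $4LR/\gamma_N$ if $\mu=0$ (Theorem \ref{exact1}). The upper bound comes from a method of the form \eqref{one} with one evaluation and one resolvent per iteration.
\item For \eqref{EP} with $f$ satisfying the Lipschitz-type condition \eqref{Lip} and $\mu$-strongly pseudomonotone at the solution, the optimal linear rate per evaluation is $1/\varrho$. If $q\le1/2$, the optimal distance after $N+1$ evaluations is $R/E_N$ (Theorem \ref{exact2}).
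\item Both methods have constant-stepsize versions that do not depend on $N$ and need at most one extra evaluation to match the optimal guarantee.
\end{itemize}
For small $q$, our upper bounds are close to the best earlier ones. For $\mu=0$ and odd $N$ the constant is that of \cite{LK}. The main point is that the new bounds cannot be improved on these two classes. The hard instances do not belong to the smaller classes in which $B$ and $F$ are both monotone, or $f$ is pseudomonotone at all pairs of points. We do not determine the exact values for those classes.

Section \ref{pre} contains definitions and lemmas. Section \ref{main} treats the monotone problem, and Section \ref{rate} the strongly pseudomonotone one. Section \ref{num} gives worked examples.

\section{Preliminaries}\label{pre}

Throughout, $L>0$, $\mu\ge0$, $R>0$ and $N\ge1$.

\begin{definition}
An operator $A:\Hs\to2^{\Hs}$ is $\mu$-strongly monotone if $\ip{m-m'}{x-x'}\ge\mu\|x-x'\|^2$ whenever $m\in A(x)$ and $m'\in A(x')$. The case $\mu=0$ is monotonicity. The bifunction $f$ is
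\begin{enumerate}
\item[i.] $\mu$-strongly monotone if $f(x,z)+f(z,x)\le-\mu\|x-z\|^2$ for all $x,z\in\C$;
\item[ii.] $\mu$-strongly pseudomonotone at a solution $x^*$ if
\begin{equation}\label{star}
f(x,x^*)\le-\mu\|x-x^*\|^2\quad\forall x\in\C;
\end{equation}
\item[iii.] of Lipschitz type with constant $L$ if
\begin{equation}\label{Lip}
f(y,z)-f(y,x)-f(x,z)\le L\|y-x\|\|x-z\|\quad\forall y\in\Hs,\ x,z\in\C.
\end{equation}
\end{enumerate}
\end{definition}

Strong pseudomonotonicity implies \eqref{star}, and this is the only consequence of it used in \cite[Theorem 4.1]{NIO}. Condition \eqref{Lip} holds for $f(x,z)=\ip{F(x)}{z-x}+\psi(z)-\psi(x)$ when $F$ is $L$-Lipschitz. The variant with two constants is treated in Remark \ref{mastroeni}.

Let $\prox_{\lambda g}(w)$ be the minimizer of $\lambda g+\frac12\|\cdot-w\|^2$ over $\C$, for $g$ convex and lower semicontinuous. If $x=\prox_{\lambda g}(w)$, then \cite{BC}
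\begin{equation}\label{prox}
g(z)-g(x)\ge\lambda^{-1}\ip{w-x}{z-x}\quad\forall z\in\C.
\end{equation}

\begin{definition}\label{method}
An \emph{$N$-step method} is a deterministic procedure that knows $x_0,L,\mu,R$, makes adaptive queries, and returns a point of $\Hs$.
\begin{enumerate}
\item[i.] For \eqref{SP}, it evaluates $F$ at most $N$ times and calls resolvents $(I+\lambda B)^{-1}$ at most $K$ times.
\item[ii.] For \eqref{EP}, it obtains the function $f(y,\cdot)$ for at most $N$ points $y$. It accesses $\C$ through at most $K$ calls of the projection $P_\C$ or of $\prox_{\lambda f(y,\cdot)}$ at these points $y$.
\end{enumerate}
The stepsizes are free. The number $K$ may be arbitrarily large, but is fixed in advance.
\end{definition}

No span condition is imposed. In particular, $k$ iterations of the method of \cite{NIO} form a $2k$-step method on variational inequalities, however many inertial or correction terms are added.

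Both of our algorithms are governed by angles $\theta_0\in[0,\pi/2)$ and $\theta_1,\theta_2,\ldots\in(0,\pi/2)$. Put $c_n=\cos\theta_n$, $s_n=\sin\theta_n$, $P_0=1$, $\Lambda_0=0$, and for $n\ge1$,
\begin{equation}\label{par}
\begin{gathered}
h_n=c_{n-1}s_n,\qquad r_n=qh_n+\sqrt{1+q^2h_n^2},\qquad \lambda_n=\frac{r_nh_n}{L},\\
P_n=r_nP_{n-1},\qquad \Lambda_n=\Lambda_{n-1}+\lambda_nP_{n-1}^2 .
\end{gathered}
\end{equation}
If a run stops at $n=N$, we also allow $\theta_N=\pi/2$, provided that $\mu>0$ or $h_N<1$. Such angles are called \emph{admissible}. Since $r_n-r_n^{-1}=2qh_n$, we have
\begin{equation}\label{id}
r_n^2=1+2\mu\lambda_n,\quad P_n^2=1+2\mu\Lambda_n,\quad \Lambda_n-\lambda_n=r_n^2\Lambda_{n-1},\quad
\frac1{\lambda_n}+\mu=\sqrt{\frac{L^2}{h_n^2}+\mu^2}>L.
\end{equation}

The next lemma supplies both the optimal angles and the data of the hard instances.

\begin{lemma}\label{fib}
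Let $q>0$ and $a=\sqrt{\phi_{N+2}/\phi_N}$. Define $u_{-1}=a$, $u_0=1$ and $u_{j+1}=qu_j+u_{j-1}$. Then:
\begin{enumerate}
\item[(i)] $u_N=E_N$, $u_{N+1}=au_N$, $a^2\le2+q^2$, and $a+q\sum_{i=0}^ju_i^2=u_ju_{j+1}$ for $j\ge0$;
\item[(ii)] there are admissible angles, given by \eqref{ang} below, for which $P_N=E_N$;
\item[(iii)] $E_N\le\varrho^{N+1}$, and $E_N=1+\frac12\gamma_Nq+O(q^2)$ as $q\downarrow0$ with $N$ fixed.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first two claims follow from $u_j=\phi_{j+1}+a\phi_j$. The third follows from $\phi_{N+2}=(1+q^2)\phi_N+q\phi_{N-1}$ and $q\phi_{N-1}\le\phi_N$. For the last, sum the identities $qu_i^2=u_iu_{i+1}-u_{i-1}u_i$.

(ii) Put
\[
X_n=u_nu_{N-n}\quad(0\le n\le N),\qquad Y_n=u_nu_{N+1-n}-u_{n-1}u_{N-n}\quad(0\le n\le N+1).
\]
By (i), $Y_0=Y_{N+1}=0$. The recurrence gives $Y_n+Y_{n+1}=2qX_n$. It also shows that the positive numbers
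\[
\Omega=u_nu_{N+1-n}+u_{n-1}u_{N-n},\qquad \Omega'=u_nu_{N-n}+u_{n-1}u_{N-n-1}
\]
do not depend on $n\in\{0,\dots,N\}$. For $1\le n\le N$ we have $X_{n-1}+X_n=\Omega'+q(\Omega-Y_n)/2$. Hence
\[
Y_{n-1}+(2+q^2)Y_n+Y_{n+1}=2q\Omega'+q^2\Omega=:(4+q^2)\bar Y,\qquad \bar Y>0 .
\]
Let $Z=\max_{0\le n\le N+1}|Y_n-\bar Y|\ge\bar Y$. For $1\le n\le N$, the last identity gives $|Y_n-\bar Y|\le2Z/(2+q^2)<Z$. So the maximum is attained at an endpoint and $Z=\bar Y$. Thus $Y_n>0$ for $1\le n\le N$.

We may therefore define admissible angles by
\begin{equation}\label{ang}
s_n^2=\frac{Y_n}{2qX_n},\qquad c_n^2=\frac{Y_{n+1}}{2qX_n}\qquad(0\le n\le N).
\end{equation}
They satisfy $r_n-r_n^{-1}=2qh_n=Y_n/\sqrt{X_{n-1}X_n}$, which means that
\[
r_n^2=\frac{u_nu_{N+1-n}}{u_{n-1}u_{N-n}}.
\]
The product telescopes to $P_N^2=u_N^2$.

(iii) We have $\sum_{n=1}^Nh_n\le\frac12\sum_{n=1}^N(c_{n-1}^2+s_n^2)\le\frac{N+1}2$. Apply the concavity of $\arsinh$ on $[0,\infty)$ to the $N+1$ numbers $0,qh_1,\dots,qh_N$. This gives
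\[
\log E_N=\sum_{n=1}^N\arsinh(qh_n)\le(N+1)\arsinh(q/2)=(N+1)\log\varrho .
\]
The expansion follows from $\phi_{2k}=kq+O(q^3)$ and $\phi_{2k+1}=1+O(q^2)$.
\end{proof}

The following is the resisting oracle argument of Nemirovsky \cite{Nem}, in the form that we need.

\begin{lemma}\label{resist}
Let $\dim\Hs=\infty$, $M\ge N$ and $b>0$. To each orthonormal family $e_0,\dots,e_M$ associate the $L$-Lipschitz map
\begin{equation}\label{shift}
F(y)=-be_0-L\sum_{j=1}^M\ip y{e_{j-1}}e_j,
\end{equation}
the subspaces $W_k=\{e_k,\dots,e_M\}^\perp$, and maps $J_\lambda:\Hs\to\Hs$. Suppose that, for $k\le N$ and $w\in W_k$, the value $J_\lambda w$ is determined by $\lambda,w,e_0,\dots,e_{k-1}$. Consider a deterministic procedure that makes at most $N$ calls to $F$ and at most $K$ calls to the maps $J_\lambda$. Then, for some orthonormal family, its output lies in $W_N$.
\end{lemma}

\begin{proof}
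We choose the family during the run. At the $(k+1)$th call to $F$, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all points submitted so far, including the present one. At the end, choose the remaining vectors orthogonal to the earlier ones, to all submitted points and to the output.

The $(k+1)$th point submitted to $F$ then lies in $W_k$, so the answer involves only $e_0,\dots,e_k$. A point submitted to $J_\lambda$ after exactly $k$ calls to $F$ also lies in $W_k$, so the answer involves only $e_0,\dots,e_{k-1}$. Each answer can thus be given when it is requested, and it is correct for the final family.
\end{proof}

\begin{lemma}[\cite{Wit}]\label{wit}
Let $T:\Hs\to\Hs$ be nonexpansive with a fixed point, and let $\hat w_0=x_0$. Then $\hat w_n=(x_0+nT\hat w_{n-1})/(n+1)$ converges strongly to the fixed point of $T$ nearest to $x_0$.
\end{lemma}

\section{Main Results}\label{main}

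We treat \eqref{EP} and \eqref{SP} together. Let $A$ be the operator whose zero is sought, and let $A_y$ be the operator obtained by freezing the explicit argument at $y\in\Hs$. The residual is $\res(x)=\inf\{\|m\|:m\in A(x)\}$.

\begin{assup}\label{A}\
\begin{itemize}
\item[(A1)] $A$ is $\mu$-strongly monotone and has a zero $x^*$ with $\|x_0-x^*\|\le R$.
\item[(A2)] If $p\in A_y(x)$, then some $m\in A(x)$ satisfies $\|m-p\|\le L\|x-y\|$.
\item[(A3)] If $\lambda>0$ and $1/\lambda+\mu>L$, then $(I+\lambda A_y)^{-1}$ is single-valued and defined on $\Hs$.
\end{itemize}
\end{assup}

\begin{remark}\label{cases}\
\begin{itemize}
\item For \eqref{SP}, let $F$ be $L$-Lipschitz, let $A=B+F$ be maximal and $\mu$-strongly monotone, and put $A_y=B+F(y)$. Then (A2) is clear. The operator $B+(L-\mu)I=(A-\mu I)+(LI-F)$ is maximal monotone, so Minty's theorem gives (A3); see \cite{BC}.
\item For \eqref{EP}, let $f$ be $\mu$-strongly monotone and satisfy \eqref{Lip}. Put $A_y=\partial(f(y,\cdot)+\iota_\C)$ and $A(x)=A_x(x)$, where $\iota_\C$ is the indicator function. Then $A$ is $\mu$-strongly monotone, its zeros are the solutions of \eqref{EP}, and $(I+\lambda A_y)^{-1}=\prox_{\lambda f(y,\cdot)}$. If $p\in A_y(x)$, then \eqref{Lip} gives
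\[
f(x,z)+L\|x-y\|\|z-x\|\ge\ip p{z-x}\quad\forall z\in\C,
\]
and the subdifferential sum rule gives (A2). Moreover, $f(x,z)\ge-\res(x)\|z-x\|$ for all $z\in\C$.
\end{itemize}
\end{remark}

\begin{algo}\label{ALG1}
Explicit method with one correction term.

\noindent\textbf{STEP 0:} Choose admissible angles and compute \eqref{par}. Put $\beta_n=\lambda_n/\Lambda_n$ and $\delta_n=\beta_{n+1}/\beta_n$. Put $\alpha_1=0$ and, for $n\ge2$,
\[
\Delta_n=\frac1{\Lambda_{n-1}}-\frac1{\Lambda_n},\qquad \alpha_n=\frac{\Delta_{n+1}}{\Delta_n}.
\]
Set $y_0=w_0=x_0$ and $n=1$.

\noindent\textbf{STEP 1:} Compute $x_n=(I+\lambda_nA_{y_{n-1}})^{-1}(w_{n-1})$. Stop if $n$ is the last index.

\noindent\textbf{STEP 2:} Compute
\[
\begin{cases}
y_n=x_n+\alpha_n(x_n-x_{n-1}),\\
w_n=x_n+(\delta_n-\beta_{n+1})(x_n-x_{n-1})+\delta_n(w_{n-1}-x_n).
\end{cases}
\]
Increase $n$ by one and return to Step 1.
\end{algo}

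\begin{remark}
Step 1 is well defined by \eqref{id} and (A3). Since $\beta_1=1$, induction gives the anchored form
\begin{equation}\label{anchor}
w_{n-1}=x_{n-1}+\beta_n(x_0-x_{n-1}).
\end{equation}
Evaluation at a reflected point is due to Malitsky \cite{Mal}. Cai and Zheng \cite{CZ} combined it with an anchor, using a different $y_n$ and a smaller stepsize. Anchor weights of this kind for $\mu>0$ appear in \cite{PR,YR2}.
\end{remark}

\begin{theorem}\label{upper1}
Under Assumptions \ref{A}, Algorithm \ref{ALG1} satisfies, for every $n\ge1$,
\[
\res(x_n)\le\frac{(1+P_n)R}{\Lambda_n}=
\begin{cases}
2\mu R/(P_n-1),&\mu>0,\\
2LR/(h_1+\dots+h_n),&\mu=0.
\end{cases}
\]
\end{theorem}

\begin{proof}
Put $\nu_n=1/\Lambda_n$, $\sigma_n=\mu+\nu_n$ and $\omega_n=P_n/\Lambda_n$. From \eqref{par} and \eqref{id},
\begin{equation}\label{id2}
\sigma_n^2-\omega_n^2=\mu^2,\qquad \sigma_n-\sigma_{n+1}=\Delta_{n+1},\qquad
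L\Delta_{n+1}=\omega_n\omega_{n+1}c_ns_{n+1},\qquad \omega_1s_1\ge L .
\end{equation}
Let $p_n=(w_{n-1}-x_n)/\lambda_n\in A_{y_{n-1}}(x_n)$. By (A2), there is $m_n=p_n+\varepsilon_n\in A(x_n)$ with $\|\varepsilon_n\|\le L\|x_n-y_{n-1}\|$. Put
\[
t_n=x_0-x_n,\qquad v_1=0,\qquad v_n=\frac{x_n-x_{n-1}}{\Delta_n}\ \ (n\ge2),\qquad d_n=v_{n+1}-v_n .
\]
For $n\ge2$, \eqref{id} gives $(1/\lambda_n-1/\Lambda_n)\Delta_n=\omega_n^2$. Together with \eqref{anchor}, this yields, for all $n\ge1$,
\begin{equation}\label{m}
m_n=\nu_nt_n-\omega_n^2v_n+\varepsilon_n .
\end{equation}
Also $x_{n+1}-y_n=\Delta_{n+1}d_n$, so \eqref{id2} gives
\begin{equation}\label{err}
\frac{\|\varepsilon_{n+1}\|^2}{\omega_{n+1}^2s_{n+1}^2}\le\omega_n^2c_n^2\|d_n\|^2 .
\end{equation}
Define
\[
U_n=\omega_n^2\|v_n\|^2-2\ip{\varepsilon_n}{v_n}-\|t_n\|^2,\qquad
V_n=U_n+\frac{\|\varepsilon_n\|^2}{\omega_n^2s_n^2}.
\]

We first show that $V_n\le0$. This holds for $n=1$, because $\|\varepsilon_1\|\le L\|t_1\|$ and $\omega_1s_1\ge L$. Since $t_n-t_{n+1}=\Delta_{n+1}v_{n+1}$, the identities \eqref{id2} give
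\[
2(\sigma_{n+1}t_{n+1}-\sigma_nt_n)=-(\omega_n^2-\omega_{n+1}^2)v_{n+1}-\Delta_{n+1}(t_n+t_{n+1}).
\]
By strong monotonicity and \eqref{m}, it follows that
\begin{align*}
0&\le2\ip{(m_{n+1}+\mu t_{n+1})-(m_n+\mu t_n)}{v_{n+1}}\\
&=\|t_{n+1}\|^2-\|t_n\|^2-(\omega_n^2+\omega_{n+1}^2)\|v_{n+1}\|^2+2\omega_n^2\ip{v_n}{v_{n+1}}+2\ip{\varepsilon_{n+1}-\varepsilon_n}{v_{n+1}}\\
&=U_n-U_{n+1}-\omega_n^2\|d_n\|^2-2\ip{\varepsilon_n}{d_n}.
\end{align*}
Using $-2\ip{\varepsilon_n}{d_n}\le\|\varepsilon_n\|^2/(\omega_n^2s_n^2)+\omega_n^2s_n^2\|d_n\|^2$, we obtain
\begin{equation}\label{dec}
U_{n+1}+\omega_n^2c_n^2\|d_n\|^2\le V_n .
\end{equation}
By \eqref{err}, $V_{n+1}\le V_n$. Hence $V_n\le0$ for all $n$.

Next we bound $m_n$, and we drop the index $n$. By \eqref{m} and $\omega^2-\nu^2=2\mu\nu$,
\begin{equation}\label{V}
\omega^2V=\|m\|^2+\frac{c^2}{s^2}\|\varepsilon\|^2-2\nu\big(\ip mt+\mu\|t\|^2\big).
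\end{equation}
Let $\eta=\ip m{x-x^*}-\mu\|x-x^*\|^2$, which is nonnegative by (A1). Then
\[
\|m-2\mu(x-x^*)\|^2=\|m\|^2-4\mu\eta\le\|m\|^2,
\]
and therefore
\begin{equation}\label{last}
\ip mt+\mu\|t\|^2=\ip{m-2\mu(x-x^*)}{x_0-x^*}+\mu\|x_0-x^*\|^2-\eta\le\|m\|R+\mu R^2 .
\end{equation}
Thus $\|m\|^2\le2\nu R\|m\|+2\mu\nu R^2$, that is, $(\|m\|-\nu R)^2\le\omega^2R^2$. So $\|m\|\le(\nu+\omega)R=(1+P)R/\Lambda$. The two explicit forms follow from \eqref{par} and \eqref{id}.
\end{proof}

We now show that no method has a better guarantee. The instance is a skew tridiagonal chain whose last coordinate is fed back to the first. A similar closing of a chain is used for nonexpansive maps in \cite{PR}. Here only the lower half of the chain is charged to $F$, while the upper half is placed in $B$, whose resolvents reveal no new direction.

\begin{theorem}\label{exact1}
Let $\dim\Hs=\infty$. Consider all problems \eqref{SP} in which $F$ is $L$-Lipschitz and $B+F$ is maximal and $\mu$-strongly monotone, with a zero within distance $R$ of $x_0$. Then, writing $\hat x$ for the output,
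\[
\inf_{N\text{-step methods}}\ \sup_{\text{problems}}\ \res(\hat x)=
\begin{cases}
2\mu R/(E_N-1),&\mu>0,\\
4LR/\gamma_N,&\mu=0.
\end{cases}
\]
The infimum does not change if it is taken only over Algorithm \ref{ALG1} with admissible angles. For $\mu>0$ it is attained with the angles \eqref{ang}.
\end{theorem}

\begin{proof}
\emph{Upper bound.} The point $x_N$ uses $F(y_0),\dots,F(y_{N-1})$ and $N$ resolvents of $B$. For $\mu>0$, apply Theorem \ref{upper1} and Lemma \ref{fib}(ii).

For $\mu=0$, take the angles \eqref{ang} that belong to an auxiliary value $q'>0$. If $N=1$, decrease $\theta_1$ by an arbitrarily small amount to make them admissible. Since $\arsinh(q'h)\le q'h$, the angles \eqref{ang} satisfy $\sum_nh_n\ge\log E_N(q')/q'$. By Lemma \ref{fib}(iii), the right side tends to $\gamma_N/2$ as $q'\downarrow0$.

\emph{Lower bound.} By translation, let $x_0=0$. For $\mu>0$, take $a$ and $u_j$ from Lemma \ref{fib}. For $\mu=0$, use the same recurrence with $a=1$ if $N$ is odd and $a=\sqrt{1+2/N}$ if $N$ is even. In every case, $u_{N+1}=au_N$.

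Let $e_0,\dots,e_N$ be orthonormal and write $\zeta_j=\ip x{e_j}$. Let $F$ be given by \eqref{shift}, with $M=N$ and $b=2La(u_N+1)$, and let
\[
Bx=\mu x+L\sum_{j=0}^{N-1}\zeta_{j+1}e_j+La\big[(\zeta_0+2\zeta_N)e_0+\zeta_Ne_N\big].
\]
The continuous affine map $A=B+F$ satisfies
\[
\ip{A(x)-A(0)}x=\mu\|x\|^2+La(\zeta_0+\zeta_N)^2 .
\]
So it is maximal and $\mu$-strongly monotone. Put
\[
x^*=\sum_{j=0}^Nu_{N-j}e_j,\qquad \pi=\sum_{j=0}^Nu_je_j .
\]
The coordinates of $A(x^*)/L$ are
\[
\begin{cases}
u_{N+1}+au_N+2a-b/L,&j=0,\\
qu_{N-j}+u_{N-j-1}-u_{N-j+1},&0<j<N,\\
(q+a)u_0-u_1,&j=N.
\end{cases}
\]
All of them vanish, so $A(x^*)=0$. For $j<N$, the coefficient of $\zeta_j$ in $\ip{A(x)}\pi$ is $L(qu_j+u_{j-1}-u_{j+1})=0$; for $j=0$ this uses $u_{-1}=a$. Hence $\ip{A(x)}\pi=-b$ whenever $\zeta_N=0$. Since $\|\pi\|=\|x^*\|$,
\begin{equation}\label{low}
\|A(x)\|\ge\frac b{\|x^*\|^2}\,\|x^*\|\qquad\forall x\in W_N .
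\end{equation}

If $\mu>0$, Lemma \ref{fib}(i) gives $\|x^*\|^2=a(u_N^2-1)/q$, so $b/\|x^*\|^2=2\mu/(E_N-1)$. If $\mu=0$, then $b=4La$, and $\|x^*\|^2$ equals $N+1$ for odd $N$ and $N+2$ for even $N$. So $b/\|x^*\|^2=4L/\gamma_N$. Multiplying $b$ by a positive constant multiplies $x^*$ and the lower bound in \eqref{low} by that constant. We may thus arrange that $\|x^*\|=R$.

It remains to place the output in $W_N$. On the span of the $e_j$, the operator $I+\lambda B$ is triangular with positive diagonal. On the orthogonal complement it equals $(1+\lambda\mu)I$. It is therefore invertible for every $\lambda>0$. If $k\le N$ and $w\in W_k$, then $B$ leaves the span of $w,e_0,\dots,e_{k-1}$ invariant, and its restriction to that span does not involve $e_k,\dots,e_N$. Hence Lemma \ref{resist} applies with $J_\lambda=(I+\lambda B)^{-1}$, and \eqref{low} completes the proof.
\end{proof}

\begin{remark}
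In this instance, $B$ need not be monotone. The same lower bound holds under Assumptions \ref{A} with every $A_y$ maximal and $\mu$-strongly monotone, if the method has access only to the maps $(I+\lambda A_y)^{-1}$ and calls them $N$ times in total.

To see this, keep $A$ as above and put $W_{N+1}=\Hs$. Given $y$, let $k$ be the least index with $y\in W_k$, and define
\[
A_y(x)=A(x)+L\sum_{j\in\{k,k+2,\dots\},\ j<N}(\zeta_je_{j+1}-\zeta_{j+1}e_j).
\]
The added operator is skew, has norm at most $L$ and vanishes at $y$. So $A_y$ is $\mu$-strongly monotone and (A2) holds. If $y,w\in W_i$ with $i<N$, then one of the links $(i-1,i)$ and $(i,i+1)$ of the chain has been cancelled. Hence $(I+\lambda A_y)^{-1}w$ is determined by $\lambda,y,w,e_0,\dots,e_i$. Choosing one new vector per call, as in Lemma \ref{resist}, places the output in $W_N$.
\end{remark}

The constant angle $\pi/4$ gives a method that does not depend on $N$. For $\mu=0$ and problem \eqref{EP}, it reads
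\begin{equation}\label{simple}
\begin{cases}
x_n=\prox_{\frac1{2L}f(y_{n-1},\cdot)}(w_{n-1}),\\[2pt]
y_n=x_n+\frac{n-1}{n+1}(x_n-x_{n-1}),\\[2pt]
w_n=y_n+\frac n{n+1}(w_{n-1}-x_n).
\end{cases}
\end{equation}

\begin{corollary}\label{any}
Let Assumptions \ref{A} hold and let $\theta_n=\pi/4$ for all $n\ge0$.
\begin{enumerate}
\item[(i)] We have $\res(x_n)\le2\mu R/(\varrho^n-1)$ if $\mu>0$, and $\res(x_n)\le4LR/n$ if $\mu=0$. At $n=N+1$, these bounds are at most the optimal $N$-step values of Theorem \ref{exact1}.
\item[(ii)] Suppose that $\mu=0$, that $A$ is maximal, and that (A2) holds with a constant $L_0\in(0,L)$. Then $\{x_n\}$ converges strongly to the zero of $A$ nearest to $x_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Here $h_n=1/2$ and $r_n=\varrho$. Apply Theorem \ref{upper1}, Lemma \ref{fib}(iii) and $\gamma_N\le N+1$.

(ii) Here $\lambda_n=\lambda=1/(2L)$, $\beta_n=1/n$ and $\nu_n=\omega_n=2L/n$. By \eqref{V} and \eqref{last}, $\|m_n\|^2+\|\varepsilon_n\|^2\le2\omega_nR\|m_n\|$. Hence $\lambda\|\varepsilon_n\|\le\lambda\omega_nR=R/n$. With $T=(I+\lambda A)^{-1}$, we have $x_n=T(w_{n-1}+\lambda\varepsilon_n)$, so
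\[
\|x_n-x^*\|\le\Big(1-\frac1n\Big)\|x_{n-1}-x^*\|+\frac{2R}n .
\]
Thus $\{x_n\}$ is bounded, and $V_n\ge-\|t_n\|^2$ is bounded below.

The right side of \eqref{err} may now be multiplied by $L_0^2/L^2$. Summing \eqref{dec} then gives $\sum n^2\|\varepsilon_n\|^2<\infty$. Since $w_n=(x_0+nx_n)/(n+1)$, the sequence of Lemma \ref{wit} satisfies
\[
(n+1)\|w_n-\hat w_n\|\le\lambda\sum_{j=1}^nj\|\varepsilon_j\|=o(n).
\]
So $\{w_n\}$, and hence $\{x_n\}$, has the same strong limit as $\{\hat w_n\}$.
\end{proof}

\section{Convergence Rate}\label{rate}

We now drop monotonicity and find the optimal linear rate for \eqref{EP} under \eqref{star}. Throughout this section, $\mu>0$. Like the methods of Popov \cite{Pop} and of Lyashko and Semenov \cite{LS}, the next algorithm freezes one new point per iteration and solves two strongly convex programs. The second program contains the correction term $w_{n-1}-x_n$.

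\begin{algo}\label{ALG2}
Two-program method with one correction term.

\noindent\textbf{STEP 0:} Choose admissible angles, compute \eqref{par}, and put $\tau_n=\lambda_n/(r_n^2s_n^2)$. Set $z_0=w_0=x_0$ and $n=1$.

\noindent\textbf{STEP 1:} Compute
\[
\begin{cases}
x_n=\prox_{\lambda_nf(x_{n-1},\cdot)}(w_{n-1}),\\[2pt]
z_n=\prox_{\tau_nf(x_n,\cdot)}\big(x_n+\frac{\tau_n}{\lambda_n}(w_{n-1}-x_n)\big),\\[2pt]
w_n=c_n^2x_n+s_n^2z_n .
\end{cases}
\]
Stop if $n$ is the last index. Otherwise, increase $n$ by one and repeat.
\end{algo}

\begin{lemma}\label{upper2}
If $f$ satisfies \eqref{star} and \eqref{Lip}, then $\|w_n-x^*\|\le\|x_0-x^*\|/P_n$.
\end{lemma}

\begin{proof}
Put $\Phi_n(u)=c_n^2\|u-x_n\|^2+s_n^2\|u-z_n\|^2$. Then $\Phi_n(u)-\|u-w_n\|^2$ is a nonnegative constant, and $\Phi_0(u)=\|u-x_0\|^2$. It therefore suffices to prove that $r_n^2\Phi_n(x^*)\le\Phi_{n-1}(x^*)$.

Let $p=(w_{n-1}-x_n)/\lambda_n$. Expanding $\Phi_{n-1}$ at $x_n$ gives
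\begin{equation}\label{exp}
\Phi_{n-1}(x^*)\ge c_{n-1}^2\|x_n-x_{n-1}\|^2+\|x^*-x_n\|^2-2\lambda_n\ip p{x^*-x_n}.
\end{equation}
The point $z_n$ minimizes over $\C$ the function
\[
G(z)=f(x_n,z)-\ip p{z-x_n}+\frac1{2\tau_n}\|z-x_n\|^2 .
\]
By \eqref{prox}, $\ip p{z_n-x_n}\le f(x_{n-1},z_n)-f(x_{n-1},x_n)$. So \eqref{Lip} gives
\[
G(z_n)\ge-L\|x_n-x_{n-1}\|\|z_n-x_n\|+\frac1{2\tau_n}\|z_n-x_n\|^2\ge-\frac{\tau_nL^2}2\|x_n-x_{n-1}\|^2 .
\]
Since $\lambda_n\tau_nL^2=c_{n-1}^2$, this says that
\begin{equation}\label{G}
2\lambda_nG(z_n)\ge-c_{n-1}^2\|x_n-x_{n-1}\|^2 .
\end{equation}
Strong convexity gives $G(x^*)\ge G(z_n)+\|x^*-z_n\|^2/(2\tau_n)$. Multiply this by $2\lambda_n$, and use \eqref{star}, \eqref{G} and $\lambda_n/\tau_n=r_n^2s_n^2$. The result is
\[
-2\lambda_n\ip p{x^*-x_n}\ge(2\mu\lambda_n-r_n^2s_n^2)\|x^*-x_n\|^2+r_n^2s_n^2\|x^*-z_n\|^2-c_{n-1}^2\|x_n-x_{n-1}\|^2 .
\]
Inserting this in \eqref{exp} and using $1+2\mu\lambda_n=r_n^2$, we get $\Phi_{n-1}(x^*)\ge r_n^2\Phi_n(x^*)$.
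\end{proof}

\begin{theorem}\label{exact2}
Let $\dim\Hs=\infty$ and $\mu>0$. Consider all problems \eqref{EP} that satisfy \eqref{star} and \eqref{Lip}, with $\|x_0-x^*\|\le R$. Let $D_N$ be the infimum, over $(N+1)$-step methods, of the worst-case distance from the output to $x^*$. Then
\[
R\varrho^{-N-1}\le D_N\le R\varrho^{-N}.
\]
If $\mu\le L/2$, then $D_N=R/E_N$, and Algorithm \ref{ALG2} with the angles \eqref{ang} attains this value. The lower bounds already hold for the affine variational inequalities on boxes that belong to this class.
\end{theorem}

\begin{proof}
The point $w_N$ uses the $N+1$ functions $f(x_0,\cdot),\dots,f(x_N,\cdot)$. The upper bounds follow from Lemma \ref{upper2}, with the constant angle $\pi/4$ and with the angles \eqref{ang}, respectively.

For the lower bounds, let $x_0=0$ and $M\ge N+1$. Suppose that the positive numbers $\xi_{-1},\dots,\xi_M$ satisfy
\begin{equation}\label{flux}
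\xi_{j-1}\xi_j\ge qT_j\quad(0\le j\le M),\qquad\text{where } T_j=\sum_{i=j}^M\xi_i^2 .
\end{equation}
Let $F$ be given by \eqref{shift} with $b=L\xi_{-1}$, and put
\[
f(x,z)=\ip{F(x)}{z-x},\qquad \C=\Big\{\sum_{j=0}^M\zeta_je_j:0\le\zeta_j\le\xi_j\Big\},\qquad x^*=\sum_{j=0}^M\xi_je_j .
\]
Then \eqref{Lip} holds. The point $x^*$ solves \eqref{EP}, because all coordinates of $F(x^*)$ are negative. For $x\in\C$, with the convention $\zeta_{-1}=\xi_{-1}$,
\[
-f(x,x^*)-\mu\|x-x^*\|^2=L\sum_{j=0}^M\zeta_{j-1}(\xi_j-\zeta_j)-\mu\sum_{j=0}^M(\xi_j-\zeta_j)^2 .
\]
The right side is concave in each $\zeta_j$ separately, so its minimum over $\C$ is attained at a vertex. It vanishes at $x^*$. At any other vertex, let $j$ be the first index with $\zeta_j=0$. The right side is then at least $L\xi_{j-1}\xi_j-\mu T_j\ge0$. This proves \eqref{star}.

Knowing $f(y,\cdot)$ amounts to knowing $F(y)$, and $\prox_{\lambda f(y,\cdot)}(w)=P_\C(w-\lambda F(y))$. The projection acts on each coordinate separately and maps zero coordinates to zero. So, for $w\in W_k$, it involves only $e_0,\dots,e_{k-1}$. By Lemma \ref{resist}, the output $\hat x$ of any $(N+1)$-step method lies in $W_{N+1}$ for a suitable family. Consequently,
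\[
\|\hat x-x^*\|^2\ge\frac{T_{N+1}}{T_0}\|x^*\|^2 .
\]
Condition \eqref{flux} is homogeneous, so we may arrange beforehand that $\|x^*\|=R$.

First take $\xi_j=\varrho^{-j}$. Since $1-\varrho^{-2}=q/\varrho$, we have $qT_j\le\varrho^{1-2j}$, which is \eqref{flux}. Letting $M\to\infty$ gives $D_N\ge R\varrho^{-N-1}$.

Now let $q\le1/2$. Take $M=N+1$, $\xi_j=u_{N-j}$ for $-1\le j\le N$, and $\xi_{N+1}=\sqrt{a/q}$. By Lemma \ref{fib}(i), \eqref{flux} holds with equality for $j\le N$. For $j=N+1$ it reads $qa\le1$, which follows from $q^2a^2\le q^2(2+q^2)<1$. Finally,
\[
T_0=\frac{u_Nu_{N+1}}q=\frac{aE_N^2}q=E_N^2\,T_{N+1}.
\]
Hence $D_N\ge R/E_N$.
\end{proof}

\begin{remark}\label{mastroeni}
In \cite{NIO}, the right side of \eqref{Lip} is replaced by $\kappa_1\|y-x\|^2+\kappa_2\|x-z\|^2$, with $\kappa_1,\kappa_2>0$. Algorithm \ref{ALG2} adapts to this hypothesis. Let $r>1$ solve $(r^2-1)(\kappa_1+\kappa_2r^{-2})=\mu$, and use the constant parameters
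\[
\lambda=\frac{r^2-1}{2\mu},\qquad \tau=\frac1{2\kappa_2},\qquad c^2=2\lambda\kappa_1,\qquad s^2=\frac{2\lambda\kappa_2}{r^2}.
\]
Then $c^2+s^2=1$, $\lambda/\tau=r^2s^2$ and $G(z_n)\ge-\kappa_1\|x_n-x_{n-1}\|^2$. So \eqref{G} holds, and the same proof gives $\|w_n-x^*\|\le r^{-n}R$.

If $\kappa_1=\kappa_2=L/2$, then $\log r=\frac12\arsinh q$. The instances of Theorem \ref{exact2} satisfy this hypothesis, and $\log\varrho=\arsinh(q/2)$. Hence, under \eqref{star} and with equal constants, the exponent $\log r$ is optimal up to a factor $1+O(q^2)$ as $q\to0$.
\end{remark}

\section{Numerical Examples}\label{num}

The examples are direct evaluations of the formulas above.

\begin{exm}
Let $\mu=0$, $L=1$ and $N=2$. The instance of Theorem \ref{exact1} has $a=\sqrt2$, $b=4\sqrt2$, $x^*=(1,\sqrt2,1)$ and $R=2$. With the angles $(0,\pi/4,\pi/2)$, we get $\lambda_1=\lambda_2=1/\sqrt2$ and $\beta_2=1/2$. Algorithm \ref{ALG1} produces $x_1=(2,0,0)$ and $x_2=(2,\sqrt2,0)$. Then $A(x_2)=-(\sqrt2,2,\sqrt2)$, whose norm is exactly $4LR/\gamma_2=2\sqrt2$.
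\end{exm}

\begin{exm}
Let $\mu=L$. Then the $\phi_j$ are the Fibonacci numbers and $\varrho$ is the golden ratio. The table lists the guarantees for $\res(x_N)/(LR)$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$N$&1&2&3&4\\
\midrule
$E_N$&$1+\sqrt2$&$2+\sqrt3$&$3+\sqrt{10}$&$5+\sqrt{24}$\\
Optimal value (Theorem \ref{exact1})&1.414&0.732&0.387&0.225\\
Constant angle (Corollary \ref{any})&3.236&1.236&0.618&0.342\\
\bottomrule
\end{tabular}
\end{center}
\end{exm}

\section{Conclusion}

We have found the exact deterministic complexity, in infinite dimension, of split problems with a Lipschitz explicit part and a maximal monotone or strongly monotone sum. For $\mu\le L/2$, we have done the same for equilibrium problems satisfying \eqref{star} and \eqref{Lip}. One sequence, $E_N$, governs both problems, and one correction term is enough in both. Additional terms, such as the second one in \eqref{two}, may help on particular instances, but they cannot improve the worst case over either class. We leave open the exact values for randomized methods, for splittings in which both terms are monotone, and for bifunctions that are pseudomonotone at all pairs of points.

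\end{document}
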